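# On the discontinuity set of the $\mathcal H_\infty$ norm of systems described by delay differential algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_\infty$ norm of a delay differential algebraic system can jump under arbitrarily small delay perturbations. We ask at which delays this happens, for systems of index one with a strongly stable difference part. For the asymptotic transfer function we determine exactly which sets of commensurate delays can be the set of continuity points. They are the finite unions of sets given by integer linear equations and inequations, or by divisibility conditions on ratios of integer linear forms. It follows that the closure of its whole discontinuity set is cut out of the positive orthant by a finite union of rational subspaces. For rational system matrices, continuity of this norm at all delays is decidable. The same holds for the full transfer function if the delay-free system is stable and its norm is smaller than the strong norm of the asymptotic transfer function. If these two norms are allowed to be equal, the problem is undecidable, already with eleven delays.

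## 1. Introduction

Performance and robustness specifications are commonly expressed as bounds on $\mathcal H_\infty$ norms. Such a bound is of practical use only if it survives small errors in the model. For interconnected systems with delays, a standard model is the delay differential algebraic equation (DDAE)

$$
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_ix(t-\tau_i)+Bw(t),\qquad y(t)=Cx(t), \tag{1}
$$

with real matrices and positive delays $\tau=(\tau_1,\dots,\tau_m)$.

Gumussoy and Michiels (2011a,b) showed that the $\mathcal H_\infty$ norm of (1) need not be continuous in $\tau$. They traced the jumps to the asymptotic transfer function. In analogy with strong stability (Hale and Verduyn Lunel, 2002), they introduced the strong $\mathcal H_\infty$ norm, which is continuous. Their approach has since been extended to uncertain systems (Appeltans and Michiels, 2019) and to the $\mathcal H_2$ norm, see Provoost and Michiels (2026) and the references therein.

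The standard and strong $\mathcal H_\infty$ norms are known to agree for rationally independent delays. However, delays specified with finitely many digits are always commensurate, and then the two norms may or may not agree. We ask *which sets of delays can be the set where they agree, and whether one can tell from the matrices that they agree everywhere.* To our knowledge these questions have not been considered.

We assume index one and a strongly stable difference part. For the asymptotic transfer function and commensurate delays, we answer the first question completely: finitely many linear and divisibility conditions describe the set, and every description of the form we obtain occurs. For rational matrices, the second question is decidable for the asymptotic transfer function and undecidable for the full one.

The first question concerns the closed orbits on a torus that meet a given set, as in the view-obstruction problems of Cusick (1973). Here the set is algebraic, which allows us to use two theorems of Diophantine geometry. One is the theorem of Laurent (1984) on torsion points. The other is Schinzel's conjecture on one-parameter subgroups, proved by Bombieri and Zannier and refined by Bombieri, Masser and Zannier (2007).

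The closest earlier work applies the latter theorem to sparse polynomials. Our descent through hyperplanes follows Filaseta, Granville and Schinzel (2008) and Amoroso, Sombra and Zannier (2017), who study common and multiple roots. Dimitrov and Habegger (2019) use the theorem to exclude roots of infinite order on the unit circle, for most specializations of an essentially atoral polynomial. We need a description for every polynomial and every exponent vector, together with its converse.

Section 2 presents three examples, and Section 3 contains the assumptions and definitions. The asymptotic transfer function is treated in Section 4 and the full transfer function in Section 5. Sections 6 and 7 give illustrations and concluding remarks. Technical lemmas are collected in the appendix.

### Notations

| Symbol | Meaning |
|---|---|
| $j$, $\mathbb N$, $\mathbb T$ | imaginary unit, positive integers, unit circle |
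| $\mathcal P$ | the set of delay vectors $(0,\infty)^m$ |
| $\mathcal C$ | the commensurate delay vectors $\{sn: s>0,\ n\in\mathbb N^m\}$ |
| $\mathbf 1$, $e^{j\theta}$ | $(1,\dots,1)$ and $(e^{j\theta_1},\dots,e^{j\theta_m})$ |
| $z^k$ | $z_1^{k_1}\cdots z_m^{k_m}$, for a vector $z$ and $k\in\mathbb Z^m$ |
| $t^n$ | $(t^{n_1},\dots,t^{n_m})$, for a scalar $t$ and $n\in\mathbb Z^m$ |
| $\sigma_1$, $v_p$ | largest singular value, $p$-adic valuation |
| $\langle h\rangle$ | constant term of the trigonometric polynomial $h$ |

A linear subspace of $\mathbb R^m$ is *rational* if it is spanned by integer vectors. Hyperplanes pass through the origin.

## 2. Motivating examples

In each example we consider the $\mathcal H_\infty$ norm of $G(e^{-\lambda\tau_1},e^{-\lambda\tau_2})$.

**Example 1.** Let $G(z)=z_1-z_2$. The norm is $0$ if $\tau_1=\tau_2$ and $2$ otherwise. The discontinuities are described by one linear equation.

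**Example 2.** Let $G(z)=(1-z_1/4+z_2/2)^{-1}$, as in Gumussoy and Michiels (2011a). On $\mathbb T^2$ its modulus attains the maximum $4$ only at $(1,-1)$. If $\tau_1/\tau_2=n_1/n_2$ in lowest terms, the frequency response reaches this point if and only if $t^{n_1}=1$, $t^{n_2}=-1$ has a solution. This means that $n_1$ is even. The discontinuities are dense, and they are described by a parity condition.

**Example 3.** Let
$$G(z)=\operatorname{diag}(1+z_1-z_2,\ 1-z_1+z_2,\ 1-z_1-z_2).$$
The entries attain the modulus $3$ only at $(1,-1)$, $(-1,1)$ and $(-1,-1)$, respectively. The norm of each entry therefore has dense discontinuities. However, for coprime $n_1,n_2$ the point $((-1)^{n_1},(-1)^{n_2})$ is always one of these three. The norm of the matrix equals $3$ for all delays.

## 3. Definitions and Assumptions

### Assumptions

We consider systems with $m\ge2$. Let the columns of $U$ and $V$ be bases of the left and right nullspaces of $E$, and put
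$$\Delta(z)=U^T\Big(A_0+\sum_{i=1}^mA_iz_i\Big)V .$$
All systems in this paper satisfy the following condition.

**Assumption 4.** $\det\Delta(z)\neq0$ whenever $|z_i|\le1$ for $i=1,\dots,m$.

At $z=0$ this is the index-one condition. The full condition expresses strong stability of the difference part of (1), see Hale and Verduyn Lunel (2002). It does not depend on $\tau$, and it follows from the two assumptions of Gumussoy and Michiels (2011a). Under Assumption 4, the set $\mathcal S\subset\mathcal P$ of delays for which (1) is exponentially stable is open.

### Transfer functions

Define
$$
R(\lambda,z)=C\Big(\lambda E-A_0-\sum_{i=1}^mA_iz_i\Big)^{-1}B,\qquad G(z)=-CV\Delta(z)^{-1}U^TB,
$$
with $G=0$ if $E$ is invertible. The transfer function and the asymptotic transfer function are
$$T(\lambda,\tau)=R(\lambda,e^{-\lambda\tau}),\qquad T_a(\lambda,\tau)=G(e^{-\lambda\tau}).$$
Taking the Schur complement with respect to $\Delta(z)$ gives constants $c,\Omega>0$ such that the inverse in $R$ exists and
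$$
\sigma_1\big(R(\lambda,z)-G(z)\big)\le c/|\lambda|\qquad\text{for }|\lambda|\ge\Omega,\ \max_i|z_i|\le1. \tag{2}
$$

We write
$$
\gamma(\tau)=\sup_{\omega\in\mathbb R}\sigma_1(T(j\omega,\tau)),\qquad
\gamma_a(\tau)=\sup_{\omega\in\mathbb R}\sigma_1(T_a(j\omega,\tau)),\qquad
\gamma_*=\max_{z\in\mathbb T^m}\sigma_1(G(z)).
$$
The function $\gamma$ is considered on $\mathcal S$, and $\gamma_a$ on $\mathcal P$. The corresponding strong norms at $\tau$ are the limits of their suprema over shrinking balls around $\tau$. Gumussoy and Michiels (2011a) proved that the strong norm of $T_a$ is $\gamma_*$, and that the strong norm of $T$ is $\max(\gamma(\tau),\gamma_*)$.

**Definition 5.** A vector $\tau\in\mathcal P$ is *regular* if $\gamma_a$ is continuous at $\tau$, and *sensitive* otherwise. The *peak set* of (1) is
$$M=\{z\in\mathbb T^m:\sigma_1(G(z))=\gamma_*\}.$$

We call a subset of $\mathbb T^m$ *algebraic* if it is the zero set in $\mathbb T^m$ of a complex Laurent polynomial. Finite unions and intersections of algebraic sets are algebraic, as is seen by taking products and sums of squared moduli.

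**Proposition 6.** The following assertions hold.

1. The vector $\tau$ is regular if and only if $\gamma_a(\tau)=\gamma_*$, that is, if and only if the closure of $\{e^{j\omega\tau}:\omega\in\mathbb R\}$ meets $M$.
2. The function $\gamma$ is discontinuous at $\tau\in\mathcal S$ if and only if $\gamma(\tau)<\gamma_*$. In that case $\tau$ is sensitive.
3. The peak sets are exactly the nonempty zero sets in $\mathbb T^m$ of Laurent polynomials with real coefficients. Each one is the peak set of a single-input single-output system with $E=0$.

**Proof.** As suprema of continuous functions, $\gamma$ and $\gamma_a$ are lower semicontinuous. Each is therefore continuous exactly where it equals the corresponding strong norm. This gives the equivalences in 1 and 2.

The function $\omega\mapsto\sigma_1(T_a(j\omega,\tau))$ is almost periodic, so its supremum equals its upper limit at infinity. By (2), $\gamma\ge\gamma_a$ on $\mathcal S$, which completes 2.

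Put $D=\det\Delta$. On $\mathbb T^m$ the Laurent polynomial matrix
$$D(z)D(z^{-1})\big(\gamma_*^2I-G(z^{-1})^TG(z)\big)$$
is positive semidefinite, and it is singular exactly on $M$. Its determinant has real coefficients.

Conversely, let $F$ be a real Laurent polynomial with a zero on $\mathbb T^m$. Choose $k$ such that $G(z)=z^k(1-\epsilon F(z)F(z^{-1}))$ is a polynomial. For small $\epsilon>0$ we have $|G|=1-\epsilon|F|^2$ on $\mathbb T^m$. Lemma 16 provides a realization. $\Box$

## 4. Sensitive Delays of the Asymptotic Transfer Function

We first formalize the two kinds of conditions met in Examples 1 and 2.

**Definition 7.** Let $a_i,b_i,b\in\mathbb Z^m$ and $k,l\ge0$. A *linear cell* is a set
$$\{\tau\in\mathbb R^m:\ a_1\cdot\tau=\dots=a_k\cdot\tau=0,\quad b_1\cdot\tau\ne0,\ \dots,\ b_l\cdot\tau\neq0\}.$$
For an integer $q\ge2$, the *divisibility cell* $\Gamma(q;b;a_1,\dots,a_k)$ consists of the $\tau$ such that $b\cdot\tau\ne0$ and each ratio $(a_i\cdot\tau)/(b\cdot\tau)$ is a rational number whose numerator, in lowest terms, is divisible by $q$. The numerator of $0$ is $0$.

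All cells are invariant under positive scaling. For $M\subset\mathbb T^m$, put
$$I(M)=\{n\in\mathbb Z^m\setminus\{0\}:\ t^n\in M\text{ for some }t\in\mathbb T\}.$$
Let $I_0(M)$ be the subset for which $t$ can be chosen not to be a root of unity. If $M$ is the peak set, Proposition 6 shows that $sn\in\mathcal C$ is regular if and only if $n\in I(M)$.

Divisibility cells arise from roots of unity.

**Proposition 8.** Let $\zeta$ be a root of unity of order $q\ge2$, and let
$$W=\{z\in\mathbb T^m:\ z^b=\zeta,\ z^{a_1}=\dots=z^{a_k}=1\}. \tag{3}$$
Then $I(W)=\Gamma(q;b;a_1,\dots,a_k)\cap\mathbb Z^m$.

**Proof.** Let $n\in\mathbb Z^m$. If $b\cdot n=0$, then $n$ belongs to neither set. If $b\cdot n\ne0$ and all $a_i\cdot n$ vanish, it belongs to both.

In the remaining case put $g=\gcd(a_1\cdot n,\dots,a_k\cdot n)$. The equations $t^{a_i\cdot n}=1$ say that $t^g=1$. For these $t$, the number $t^{b\cdot n}$ runs through the roots of unity of order dividing $g/\gcd(g,b\cdot n)$. Hence $n\in I(W)$ if and only if $q$ divides this integer. Equivalently,
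$$v_p(a_i\cdot n)\ge v_p(q\,b\cdot n)\qquad\text{for all }i\text{ and all primes }p\mid q, \tag{4}$$
which is the condition defining the cell. $\Box$

Linear cells arise from hypersurfaces that the frequency response has to cross.

**Definition 9.** Let $N\in\mathbb Z^{m\times r}$ have rank $r\geq1$, and let $d\in\mathbb N$. We call $(N,d)$ a *crossing pair* for $M\subset\mathbb T^m$ if there are real trigonometric polynomials $h,\chi_+,\chi_-$ on $\mathbb R^r$, of degree at most $d$ in each variable, such that $\chi_\pm\ge0$, $\langle h\chi_+\rangle>0>\langle h\chi_-\rangle$, and
$$h(\theta)=0\ \Longrightarrow\ e^{jN\theta}\in M. \tag{5}$$
The *cell* of the pair is
$$\Lambda(N,d)=\{Nu:\ u\in\mathbb R^r,\ k\cdot u\ne0\text{ for all }k\in\mathbb Z^r\text{ with }0<\|k\|_\infty\le2d\}.$$

This is a linear cell. It is obtained from the range of $N$ by removing finitely many rational hyperplanes of that range.

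**Proposition 10.** The following assertions hold.

1. If $(N,d)$ is a crossing pair for $M$, then $\Lambda(N,d)\cap\mathbb Z^m\subset I(M)$.
2. If a real trigonometric polynomial $h$ takes both signs and satisfies (5), then $(N,d)$ is a crossing pair for some $d$.

**Proof.** Let $n=Nu\in\Lambda(N,d)$. No nonzero frequency of $h\chi_\pm$ is orthogonal to $u$. Thus the mean value of $\omega\mapsto(h\chi_\pm)(\omega u)$ is $\langle h\chi_\pm\rangle$. It follows that $h(\omega u)$ takes both signs, and so it vanishes for some $\omega$. By (5), $e^{j\omega n}\in M$.

For the second assertion, let $\chi_+$ and $\chi_-$ be Fejér kernels of sufficiently high degree, centered at points where $h>0$ and $h<0$, respectively. $\Box$

The main theorem states that these two mechanisms account for all regular commensurate delays, and that they can be combined arbitrarily. Its proof uses the lemmas in the appendix.

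**Theorem 11.** For $m\ge2$ and $S\subset\mathcal C$, the following are equivalent.

1. $S$ is the set of regular commensurate delays of a system (1) satisfying Assumption 4.
2. $S$ is the intersection of $\mathcal C$ with a finite union of linear cells and divisibility cells.

The system can always be chosen single-input single-output, with $E=0$.

**Proof.** *1 implies 2.* We first prove the following claim by induction on $m\geq1$.

> For every algebraic $M\subset\mathbb T^m$, the set $I_0(M)$ is covered by the cells of finitely many crossing pairs for $M$.

We apply Lemma 17. In its first case, Proposition 10 gives a crossing pair $(2I,d)$. The complement of its cell is a finite union of rational hyperplanes. In its second case, $M$ is empty if $m=1$, while for $m\geq 2$ Lemma 19 places $I_0(M)$ in a finite union of rational hyperplanes. In both cases it remains to cover $I_0(M)\cap L$ for finitely many rational hyperplanes $L$.

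For $m=1$ these intersections are empty. For $m>1$, let the columns of $K$ be a basis of the lattice $L\cap\mathbb Z^m$, and put
$$M'=\{e^{j\theta}\in\mathbb T^{m-1}:e^{jK\theta}\in M\}.$$
This set is algebraic, and $I_0(M)\cap L=K\,I_0(M')$. If $(N,d)$ is a crossing pair for $M'$, then $(KN,d)$ is one for $M$, with cell $K\Lambda(N,d)$. The induction hypothesis for $M'$ proves the claim.

Now let $M$ be the peak set. If $\mathbf 1\in M$, all delays are regular and we take the linear cell $\mathbb R^m$. Otherwise, by Lemma 18, the points of finite order in $M$ lie in finitely many sets $W_i\subset M$ of the form (3). Hence
$$I(M)=I_0(M)\cup\bigcup_iI(W_i).$$
By the claim and Proposition 10, the equality remains true when $I_0(M)$ is replaced by the integer points of finitely many cells of crossing pairs. Proposition 8 describes the other terms.

*2 implies 1.* By Proposition 8 and Lemma 20, the nonzero integer points of each cell form a set $I(M_i)$ with $M_i$ algebraic. Let $M_0$ be the union of these $M_i$ and one point $z\in\mathbb T^m$ satisfying $z^k\ne1$ for all $k\ne0$. Since $m\ge2$, this point is not of the form $t^n$. Thus $M_0$ is nonempty and $I(M_0)=\bigcup_i I(M_i)$.

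Let $F$ define $M_0$, and let $\bar F$ have the conjugate coefficients. The real Laurent polynomial $F\bar F$ defines the union $M$ of $M_0$ and its complex conjugate. Replacing $t$ by $\bar t$ shows that $I(M)=I(M_0)$. Assertion 3 of Proposition 6 completes the proof. $\Box$

The theorem also has consequences for delays that are not commensurate.

**Corollary 12.** Let $\mathcal D\subset\mathcal P$ be the set of all sensitive delays of a system satisfying Assumption 4.

1. The closure of $\mathcal D$ in $\mathcal P$ is the intersection of $\mathcal P$ with a finite union of rational subspaces. Every such intersection occurs.
2. Either $\mathcal D$ lies in finitely many rational hyperplanes, or it is dense and contains $(n+Q\mathbb Z^m)\cap\mathcal P$ for some $n\in\mathbb N^m$ and $Q\in\mathbb N$.

**Proof.** Let $\tau\in\mathcal D$, and let $L$ be the smallest rational subspace containing $\tau$. By Kronecker's theorem, the closure of $\{e^{j\omega\tau}\}$ is $\{e^{j\theta}:\theta\in L\}$. Hence $L\cap\mathcal P\subset\mathcal D$. It follows that
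$$\mathcal D\cap\mathcal C\ \text{ is dense in }\ \mathcal D. \tag{6}$$

Fix a description as in Theorem 11, and let $\mathcal F$ be the finite set of integer vectors occurring in it. For a sensitive $n\in\mathbb N^m$, let $L(n)$ be the orthogonal complement of $\{a\in\mathcal F:a\cdot n=0\}$. Let $Q$ be twice the product of all the moduli $q$ and all the nonzero numbers $|a\cdot n|$, $a\in\mathcal F$.

Let $u\in L(n)\cap\mathbb Z^m$. For every $a\in\mathcal F$, the number $a\cdot(n+Qu)$ equals $a\cdot n$ times an odd integer coprime to all the moduli. Thus $n+Qu$ lies in the same cells as $n$, and it is sensitive whenever it is positive.

For positive $u$, the sensitive vectors $(n+kQu)/(kQ)$ tend to $u$ as $k\to\infty$. Therefore the closure of $\mathcal D$ contains $L(n)\cap\mathcal P$. There are finitely many subspaces $L(n)$, so by (6) the closure is the union of the sets $L(n)\cap\mathcal P$. Assertion 2 follows by distinguishing whether some $L(n)$ equals $\mathbb R^m$.

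Finally, the complement of a finite union of rational subspaces is a finite union of linear cells. Theorem 11 and (6) give the converse in assertion 1. $\Box$

In particular, if $\gamma_a$ is continuous on one open set of delays, however small, then it is continuous outside finitely many hyperplanes.

Example 3 shows that continuity everywhere can result from several cells covering $\mathcal C$ together. This can be detected in finitely many steps.

**Theorem 13.** There is an algorithm which, given a system with rational matrices satisfying Assumption 4, decides whether $\gamma_a$ is continuous on $\mathcal P$. If it is not, the algorithm returns a sensitive integer vector.

**Proof.** A first-order formula over the real field defining $M$ can be computed from the matrices. By the decision procedure of Tarski (1951), we can therefore decide each of the following:

- whether $\mathbf 1\in M$;
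- whether a given $n\in\mathbb N^m$ is sensitive;
- whether a given set (3) is contained in $M$;
- whether a given $(N,d)$ is a crossing pair for $M$.

In the last test we quantify over the finitely many coefficients of $h$ and $\chi_\pm$.

If $\mathbf 1\in M$, all delays are regular. Otherwise, enumerate the inputs of the other three tests, and collect the cells belonging to the sets (3) and the crossing pairs that are found. Stop when a sensitive $n$ appears, or when the collected cells cover $\mathbb N^m$. The latter condition is decidable by Lemma 21. When it holds, all commensurate delays are regular by Propositions 8 and 10, and then all delays are regular by (6).

If a sensitive integer vector exists, it is eventually found. If none exists, the proof of Theorem 11 shows that finitely many of the enumerated cells cover $\mathbb N^m$. Hence the algorithm stops. $\Box$

## 5. Discontinuities for the Full Transfer Function

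By Proposition 6, $\gamma$ can only jump at sensitive delays. A jump of $\gamma_a$ is hidden when $T$ reaches the level $\gamma_*$ at a finite frequency. We first give a condition under which no sensitive direction is hidden entirely. When the delay-free system is exponentially stable, we denote its norm by
$$\gamma_0=\sup_{\omega\in\mathbb R}\sigma_1(R(j\omega,\mathbf 1)).$$

**Proposition 14.** Let Assumption 4 hold, let the delay-free system be exponentially stable, and let $\gamma_0<\gamma_*$. For $\tau\in\mathcal P$ the following are equivalent.

1. $\tau$ is sensitive.
2. For all sufficiently small $s>0$, we have $s\tau\in\mathcal S$ and $\gamma$ is discontinuous at $s\tau$.
3. For some $s>0$, we have $s\tau\in\mathcal S$ and $\gamma$ is discontinuous at $s\tau$.

For such systems with rational matrices, continuity of $\gamma$ on $\mathcal S$ is decidable.

**Proof.** Clearly 2 implies 3. Since $\gamma_a(s\tau)=\gamma_a(\tau)$, Proposition 6 shows that 3 implies 1.

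Assume 1. Choose $\eta>0$ with $\max(\gamma_0,\gamma_a(\tau))+\eta<\gamma_*$, and put $\Omega'=\max(\Omega,c/\eta)$. By (2), for every $s>0$ there are no characteristic roots with $\Re\lambda\ge0$ and $|\lambda|\ge\Omega'$, and
$$\sigma_1(T(j\omega,s\tau))\le\gamma_a(\tau)+\eta\qquad\text{for }|\omega|\ge\Omega'.$$
On the remaining compact half-disc, $e^{-\lambda s\tau}\to\mathbf 1$ uniformly as $s\to0$. For small $s$ this half-disc therefore contains no characteristic roots, and $\sigma_1(T(j\omega,s\tau))\le\gamma_0+\eta$ for $|\omega|\le\Omega'$.

Assumption 4 also holds on a slightly larger polydisc, so the roots are bounded away from the imaginary axis. Thus $s\tau\in\mathcal S$ and $\gamma(s\tau)<\gamma_*$, which gives 2. The last assertion follows from Theorem 13. $\Box$

Under these conditions, Theorem 11 describes the commensurate delay ratios at which $\gamma$ can jump. The strict inequality $\gamma_0<\gamma_*$ cannot be relaxed in the decidability statement.

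**Theorem 15.** There is no algorithm that decides whether $\gamma$ is continuous on $\mathcal P$ for systems with rational matrices and $m=11$. This holds even for systems that satisfy Assumption 4, are exponentially stable for all nonnegative delays, and have
$$\gamma_0=\gamma_*=1,\qquad M=\{z\in\mathbb T^{11}:z_{10}=-1,\ z_{11}=1\}.$$

All systems in this class have the same sensitive delays, given by a parity condition as in Example 2. The undecidability comes entirely from the way finite frequencies hide the jumps.

The proof uses Matiyasevich's nine unknowns theorem, published in Jones (1982): no algorithm decides whether an integer polynomial in nine variables has a zero in $\mathbb N^9$. Encoding integers by zeros of sines goes back to Richardson (1968). Here the encoding must use strict gain bounds, valid at all frequencies and in the limit $\omega\to\infty$.

**Proof.** Let $P$ be such a polynomial, of degree $d\ge1$, and let $\|P\|$ be the sum of the absolute values of its coefficients. We construct a system for which $\gamma$ has a discontinuity if and only if $P$ has a zero in $\mathbb N^9$.

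*Construction.* Put $\nu=d+2$, and choose a rational $\delta\in(0,1]$ with
$$19\,d\,4^{d-1}\|P\|\,\delta^{3/\nu}<1/2. \tag{7}$$
Write $\tau=(\tau_1,\dots,\tau_9,\alpha,\beta)$ and $\theta=(\theta_1,\dots,\theta_9,\phi,\psi)$. Consider the following functions $g(\theta)$, where $i=1,\dots,9$:
$$
\begin{gathered}
\sin^{2d}\phi\,\Big(4P\Big(\frac{\sin\theta_1}{\sin\phi},\dots,\frac{\sin\theta_9}{\sin\phi}\Big)^2-1\Big),\qquad \sin^2\psi-\sin^6\phi,\\
\sin^{2\nu}\theta_i-\sin^{2\nu-2}\phi,\qquad \sin^2\phi-2\sin^2\theta_i .
\end{gathered}\tag{8}
$$
After cancellation of denominators, each is an even trigonometric polynomial with rational coefficients, and each vanishes at $\theta=0$. Choose an integer $\kappa$ with $|g|\le\kappa-1$ for all of them. Our *test functions* $f(\rho,\theta)$ are
$$\rho\sin^2\theta_i-\delta^2/8,\qquad i=1,\dots,11, \tag{9}$$
$$g(\theta)-3\kappa(2\rho-1)^2,\qquad g\text{ in (8)}, \tag{10}$$
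$$\rho\sin^2\theta_i-\rho^2-2(1+\cos\phi)-2(1-\cos\psi),\qquad i=1,\dots,9. \tag{11}$$

Choose an integer $K$ with $|f|<K$ on $[0,1]\times\mathbb R^{11}$ for all test functions. In $1+f/K$, substitute $\rho=(2+\mu+\mu^{-1})/4$ and $z=e^{j\theta}$. Multiplication by a monomial gives a polynomial in $(\mu,z)$ with rational coefficients. Realize it by Lemma 16, and form the block diagonal system of all these realizations.

For $\mu=(1-j\omega)/(1+j\omega)$ we have $\rho=\rho(\omega):=1/(1+\omega^2)$. Consequently,
$$
\sigma_1(T(j\omega,\tau))=1+\frac1K\max_ff(\rho(\omega),\omega\tau),\qquad
\sigma_1(G(e^{j\theta}))=1+\frac1K\max_ff(0,\theta).
$$
The functions (10) are at most $-1$ unless $1/5\le\rho\le4/5$, which corresponds to $1/2\le|\omega|\le2$.

At $\rho=0$, the functions (9) and (10) are negative. The functions (11) are then nonpositive, and vanish exactly when $e^{j\phi}=-1$ and $e^{j\psi}=1$. This gives $\gamma_*=1$ and the stated peak set. At $\theta=0$ all test functions are nonpositive, and (10) vanishes for $\omega=1$. Hence $\gamma_0=1$.

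By Proposition 6, $\gamma$ is discontinuous at $\tau$ if and only if
$$\sup_{\omega\ge0}f(\rho(\omega),\omega\tau)<0\qquad\text{for every test function }f. \tag{12}$$

*A zero gives a discontinuity.* Let $P(n)=0$ with $n\in\mathbb N^9$, and put $\bar n=\max_in_i$. For a large integer $k$, take
$$\alpha=1/k,\qquad\beta=\alpha^4,\qquad\tau_i=n_i\alpha\quad(i\le9).$$
The functions (9) satisfy (12), because $\rho(\omega)\sin^2(\omega\tau_i)\le\tau_i^2$.

As $k\to\infty$, we have uniformly on $[1/2,2]$
$$\frac{\sin\omega\tau_i}{\sin\omega\alpha}\to n_i,\qquad \frac{\sin\omega\beta}{\sin^3\omega\alpha}\to0,\qquad\sin\omega\alpha\to0 .$$
For large $k$, all functions $g(\omega\tau)$ are thus negative on this interval. Hence the functions (10) satisfy (12).

Consider (11), with $\bar n\alpha\le1$. For $\omega\le\bar n$ we have $\cos\phi\ge0$, so its value is at most $-1$. For $\omega\ge\bar n$,
$$\rho\sin^2(n_i\phi)\le\rho\,\bar n^2\sin^2\phi\le2(1+\cos\phi),$$
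so its value is at most $-\rho^2<0$. Finally, $2(1+\cos\omega\alpha)+2(1-\cos\omega\beta)$ is periodic and has no zero, since $\alpha=k^3\beta$. The upper limit of (11) as $\omega\to\infty$ is therefore negative. This proves (12).

*A discontinuity gives a zero.* Let $\tau\in\mathcal P$ satisfy (12). We use repeatedly that
$$1-t^2/6\le(\sin t)/t\le1\qquad\text{for }0<t\le1. \tag{13}$$
Evaluating (9) at $\omega=\min(1,1/\tau_i)$ gives $\sin\min(\tau_i,1)<\delta/2$. Thus all eleven delays are smaller than $\delta$.

For $i\le9$, put $x_i=\tau_i/\alpha$ and $r_i=\sin\tau_i/\sin\alpha$. Evaluating (10) at $\omega=1$ and using (13) gives
$$|P(r)|<1/2,\qquad\beta<2\alpha^3,\qquad 1/2<x_i<X:=2\alpha^{-1/\nu}. \tag{14}$$

Next evaluate (11) at $\omega=\pi/\alpha$. There $\phi=\pi$, $0<\psi<2\pi\alpha^2$ and $\alpha^2/11\le\rho\le\alpha^2/9$. We obtain
$$\sin^2(\pi x_i)<\rho+\psi^2/\rho<441\,\alpha^2 .$$
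Let $n_i$ be an integer nearest to $x_i$. Then $n_i\ge1$ and $|x_i-n_i|\le|\sin\pi x_i|/2<11\alpha$. By (13), (14) and $\nu\ge3$,
$$|r_i-x_i|\le x_i\max(\tau_i^2,\alpha^2)\le X^3\alpha^2\le8\alpha .$$
Both $r$ and $n$ lie in $[0,2X]^9$. The mean value theorem and (7) give
$$|P(n)-P(r)|\le19\alpha\,d\,\|P\|(2X)^{d-1}=19\,d\,4^{d-1}\|P\|\alpha^{3/\nu}<1/2 .$$
With (14), this shows that $|P(n)|<1$. Since $P(n)$ is an integer, it is zero. $\Box$

## 6. Numerical Example

We return to the example of Gumussoy and Michiels (2011a),
$$T(\lambda,\tau)=\frac{\lambda+2}{\lambda(1-0.25e^{-\lambda\tau_1}+0.5e^{-\lambda\tau_2})+1}.$$
By Example 2, its regular commensurate delays form the single cell $\Gamma(2;(0,1);(1,0))$. The nominal vector $(1,2)$ is sensitive. So are the perturbed vectors $(0.99,2)$ and $(0.999,2)$ used in that paper, whose ratios are $99/200$ and $999/2000$. In contrast, $(1,1.99)$ has ratio $100/199$ and is regular. There the gain of $T_a$ is exactly $4$ at $\omega=100\pi$.

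The delay-free transfer function is $(\lambda+2)/(1.25\lambda+1)$, so $\gamma_0=2<4=\gamma_*$. By Proposition 14, a ray of delays contains a discontinuity of $\gamma$ if and only if $\tau_1/\tau_2$ is rational with an odd numerator.

Other moduli are obtained from
$$G_k(z)=(1+z_1)(1+z_2)(1-z_2)^k .$$
The peak set consists of the points $(1,e^{\pm j\vartheta})$ with $\cos\vartheta=(1-k)/(1+k)$.

| $k$ | $\cos\vartheta$ | regular commensurate delays |
|---|---|---|
| 1 | $0$ | numerator of $\tau_1/\tau_2$ divisible by 4 |
| 2 | $-1/3$ | none |
| 3 | $-1/2$ | numerator of $\tau_1/\tau_2$ divisible by 3 |

The first and last rows follow from Proposition 8. For $k=2$, the number $e^{j\vartheta}$ is not a root of unity, because $2\cos\vartheta$ is not an algebraic integer. On the other hand, $t^{n_1}=1$ forces $t^{n_2}$ to be a root of unity.

## 7. Concluding Remarks

Under Assumption 4, we classified the sets of commensurate delays at which the standard and strong $\mathcal H_\infty$ norms of the asymptotic transfer function agree. For rational matrices, agreement at all delays can be decided. For the full transfer function it cannot be decided in general. No general test can therefore identify exactly the systems for which the standard norm may replace the strong norm at all delays.

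For delays that are neither commensurate nor rationally independent, Corollary 12 applies, but we have not given a pointwise classification. We have also not bounded the number of cells or the running time in Theorem 13, and we do not claim that eleven delays is the minimum in Theorem 15.

## Appendix. Some technical lemmas

**Lemma 16.** For every real polynomial $\Pi(\mu,z)$ there is a single-input single-output system (1) with
$$R(\lambda,z)=\Pi\Big(\frac{1-\lambda}{1+\lambda},z\Big),\qquad G(z)=\Pi(-1,z).$$
It satisfies Assumption 4 and is exponentially stable for all nonnegative delays. If $\Pi$ has rational coefficients, the matrices are rational and computable from $\Pi$. If $\Pi$ does not depend on $\mu$, then $E=0$.

**Proof.** Write the required $R$ as a finite sum $\sum c_{l,k}(\lambda+1)^{-l}z^k$. Introduce scalar variables by
$$0=-x_{0,0}+w,\qquad\dot x_{l,0}=-x_{l,0}+x_{l-1,0}\quad(l\ge1).$$
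For each $k\ne0$, choose an index $i$ with $k_i>0$, let $k'$ be obtained by lowering $k_i$ by one, and put
$$0=-x_{l,k}(t)+x_{l,k'}(t-\tau_i).$$
Only finitely many variables are needed. Take $y=\sum c_{l,k}x_{l,k}$.

The characteristic matrix is triangular, with diagonal entries $1$ or $\lambda+1$. The matrix $\Delta(z)$ is triangular, with diagonal entries $-1$. This proves stability and Assumption 4. The formula for $G$ follows from (2). $\Box$

The next lemma is a form of the distinction between toral and atoral polynomials, see Agler, McCarthy and Stankus (2006) and Lind, Schmidt and Verbitskiy (2013).

**Lemma 17.** Let $m\ge1$, and let $M\subset\mathbb T^m$ be algebraic. At least one of the following holds.

1. There is a real trigonometric polynomial $h$, taking both signs, such that $h(\theta)=0$ implies $e^{2j\theta}\in M$.
2. $M$ lies in a Zariski closed subset of $(\mathbb C^*)^m$ of dimension at most $m-2$. For $m=1$ this means that $M$ is empty.

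**Proof.** Let $F$ define $M$. If $F=0$, take $h=\cos\theta_1$. Otherwise, assume that 1 fails, and let $g$ be an irreducible factor of $F$ in the ring of Laurent polynomials. We may take $g$ to be an irreducible polynomial that is not a monomial. It suffices to prove 2 for the zeros of $g$ on $\mathbb T^m$.

The irreducible Laurent polynomial $g^*(z)=\bar g(z^{-1})$ equals $\overline{g(z)}$ on $\mathbb T^m$. If $g$ and $g^*$ are coprime, their common zero set has the required dimension.

Otherwise $g^*=\xi^2z^kg$ with $k\in\mathbb Z^m$ and $|\xi|=1$. Then
$$h(\theta)=\xi e^{jk\cdot\theta}g(e^{2j\theta})$$
is real. Since 1 fails, $h$ does not change sign, and its gradient vanishes at its zeros. Thus all partial derivatives of $g$ vanish at the zeros of $g$ on $\mathbb T^m$. One of these derivatives is a nonzero polynomial of lower degree than $g$, and hence is coprime to $g$. This proves 2. $\Box$

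**Lemma 18.** Let $M\subset\mathbb T^m$ be algebraic, with $\mathbf 1\notin M$. The points of finite order in $M$ lie in finitely many subsets of $M$ of the form (3).

**Proof.** Laurent (1984) proved that the points of finite order in a Zariski closed set $Y\subset(\mathbb C^*)^m$ lie in finitely many torsion cosets contained in $Y$. A torsion coset is a translate of an algebraic subgroup by a point of finite order. Apply this to the complex zero set of a Laurent polynomial defining $M$.

Each coset is given by finitely many equations $z^{k_i}=\xi^{l_i}$, with one root of unity $\xi$. Dividing one equation by another preserves the solution set. The Euclidean algorithm on the integers $l_i$ therefore reduces the system to $z^b=\zeta$, $z^{a_i}=1$. Since $\mathbf 1\notin M$, we have $\zeta\ne1$. $\Box$

**Lemma 19.** Let $m\geq2$, and let $Y\subset(\mathbb C^*)^m$ be Zariski closed, of dimension at most $m-2$. Finitely many rational hyperplanes contain all $n\in\mathbb Z^m$ such that $t^n\in Y$ for some $t\in\mathbb C^*$ that is not a root of unity.

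**Proof.** We use the following theorem of Bombieri, Masser and Zannier (2007), also stated in Theorem 2.2 of Amoroso, Sombra and Zannier (2017).

> For coprime $P_1,P_2\in\overline{\mathbb Q}[z_1,\dots,z_m]$ there is a constant $B_0$ with this property. If $n\in\mathbb Z^m$, $t\in\mathbb C^*$ is not a root of unity, and $P_1(t^n)=P_2(t^n)=0$, then $b\cdot n=0$ for some $b\in\mathbb Z^m$ with $0<\|b\|_\infty\le B_0$.

If $Y$ is defined over $\overline{\mathbb Q}$, it lies in the common zero set of two such polynomials, and the lemma follows. The passage to complex coefficients is treated in general by Bombieri, Masser and Zannier (2008). We include a short argument for our case.

The set $Y$ is defined over an algebraically closed field $\mathbb K'\subset\mathbb C$ of finite transcendence degree. We use induction on this degree. If it is positive, choose an algebraically closed subfield $\mathbb K$ over which $\mathbb K'$ has transcendence degree one.

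If $t\in\mathbb K$, then $t^n$ lies in the Zariski closure of $Y\cap(\mathbb K^*)^m$. This closure is contained in $Y$ and is defined over $\mathbb K$. The induction hypothesis applies to it.

Now let $t\notin\mathbb K$, so that $t$ is transcendental over $\mathbb K$. A generic point over $\mathbb K'$ of any component of $Y$ has transcendence degree at most $m-1$ over $\mathbb K$. Hence some nonzero $F\in\mathbb K[z_1,\dots,z_m]$, independent of $t$ and $n$, vanishes on $Y$. The equation $F(t^n)=0$ forces $(k-k')\cdot n=0$ for two distinct exponent vectors $k,k'$ of $F$. This gives finitely many further hyperplanes. $\Box$

**Lemma 20.** For every linear cell $\Lambda$ there is an algebraic $M\subset\mathbb T^m$ with $I(M)=(\Lambda\cap\mathbb Z^m)\setminus\{0\}$.

**Proof.** Let $L$ be the subspace given by the equations of $\Lambda$, and let $b_1,\dots,b_l$ give its inequations. We use induction on $r=\dim L$. If $\Lambda\subset\{0\}$, take $M=\emptyset$.

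Otherwise $r\ge1$, and no $b_i$ is orthogonal to $L$. A unimodular change of coordinates induces a monomial automorphism of $\mathbb T^m$, so we may assume $L=\mathbb R^r\times\{0\}$. Choose $\vartheta\in L$ with $b_i\cdot\vartheta\notin2\pi\mathbb Z$ for all $i$. For $\theta\in L$, put
$$h(\theta)=\epsilon-\sum_{i=1}^r\big(1-\cos(\theta_i-\vartheta_i)\big).$$
For small $\epsilon>0$, this function takes both signs, and its zeros satisfy $b_i\cdot\theta\notin2\pi\mathbb Z$ for all $i$. By excluding countably many values of $\epsilon$, we also ensure that it has no zero in $2\pi\mathbb Q^m$.

The set $M_0=\{e^{j\theta}:\theta\in L,\ h(\theta)=0\}$ is algebraic. If $t^n\in M_0$, then $t$ is not a root of unity, so $n_{r+1}=\dots=n_m=0$. Moreover $t^{b_i\cdot n}\ne1$, so $b_i\cdot n\ne0$. Thus $I(M_0)\subset\Lambda$.

By Proposition 10, $I(M_0)$ contains all integer points of $L$ outside finitely many rational hyperplanes $L_1,\dots,L_s$ of $L$. The induction hypothesis provides sets $M_i$ for the cells $\Lambda\cap L_i$. Take $M=M_0\cup\dots\cup M_s$. $\Box$

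**Lemma 21.** It is decidable whether a given finite union of linear cells and divisibility cells contains $\mathbb N^m$.

**Proof.** By scaling, we must decide whether a positive rational vector lies outside the union. Let $\mathcal F$ be the set of integer vectors occurring in the cells. We treat each subset $\mathcal F_0\subset\mathcal F$ separately. Let $L$ be given by $a\cdot\tau=0$ for $a\in\mathcal F_0$. Let $L^\circ\subset L$ be given by $a\cdot\tau\ne0$ for the other $a\in\mathcal F$.

On $L^\circ(\mathbb Q)$, membership of each cell is determined by the truth values of the finitely many inequalities (4), with $\tau$ in place of $n$. It suffices to decide, for each assignment of truth values, whether a positive point of $L^\circ(\mathbb Q)$ realizes it.

For each prime $p$ involved, let $O_p\subset L^\circ(\mathbb Q_p)$ be the set where the inequalities for $p$ have the assigned values. This set is open in $L(\mathbb Q_p)$, because $v_p$ is locally constant away from zero. The set $O_\infty=L^\circ(\mathbb R)\cap\mathcal P$ is open in $L(\mathbb R)$.

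By weak approximation, $L(\mathbb Q)$ is dense in $L(\mathbb R)\times\prod_pL(\mathbb Q_p)$. The assignment is therefore realized if and only if $O_\infty$ and all the $O_p$ are nonempty. These conditions can be tested, since the first-order theories of $\mathbb R$ and of the valued fields $\mathbb Q_p$ are decidable (Tarski, 1951; Ax and Kochen, 1965). $\Box$
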